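# Precision Recall Cover: The Exact Sample Complexity of Local Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision Recall Cover (PRC) calls a generated point covered if its $k'$-nearest neighbor ball contains at least $k$ real points. The local consistency theorem of Cheema and Urner gives a number of real points that suffices to cover all generated points whose balls have a large enough ratio of real to generated mass. We determine the sharp worst-case threshold for this guarantee. With $m$ generated points in $\mathbb{R}^d$, $\ell=k'-1$ and $D=\lceil d/2\rceil$, the $m$ local tests behave like
$$N=\min\{m/\ell^{1/D},\ (m/\ell)^D\}$$
independent tests, each with an explicit error exponent. The first term reflects that the balls are centered at sample points. For $d\ge3$ it can be polynomially smaller than both the number of tests and the metric covering number of all balls of the relevant mass. Our guarantees also control false coverage. A matching lower bound holds for every procedure that labels the generated points, so a suitably tuned PRC is an asymptotically minimax diagnostic, including the leading constant.

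## 1 INTRODUCTION

A generative model can fail by producing unrealistic instances or by omitting parts of the true distribution. Precision and recall measures separate these two failures using samples only (Sajjadi et al., 2018; Kynkäänniemi et al., 2019; Naeem et al., 2020). The Precision Recall Cover of Cheema and Urner (2023) also indicates where a model fails, because it averages one local test per sample point. To use these tests for diagnosis, one needs to know when all of them can be trusted simultaneously.

The main result of Cheema and Urner, their Theorem 4, gives a sufficient condition. Take $n$ real and $m$ generated points in $\mathbb{R}^d$, and let $k'=Ck$ with $C>1$. Suppose that
$$k>9\Big((d+1)\ln(2m)+\ln\frac8\delta\Big),\qquad n\ge\frac{72\,m\ln(8/\delta)}{C\omega}\ln\frac{9m}{C\omega}.\tag{1}$$
Then, with probability $1-2\delta$, every generated point whose ball has mass ratio above $\omega$ is covered. (The printed statement omits the leading factor $m$, which does appear where the theorem is invoked in the proof of their Theorem 5. The factor is needed: without it, $\omega=1/2$, $C=2$ and $k=\lfloor m/4\rfloor$ would permit $n<k$.)

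This leaves open how many samples are necessary, what role the dimension plays, and whether another procedure could do better. We answer these three questions with matching upper and lower bounds.

### 1.1 Related Work

The proof of (1) adapts an argument of Berlind and Urner (2015), which rests on VC bounds for balls (Kpotufe, 2011). Later uniform bounds for nearest neighbor averages, such as Portier (2021), also have a complexity term of order $d\ln m$.

Among precision and recall measures, Naeem et al. (2020) compute the expected value of Coverage, the case $k=1$, for identical distributions. Sykes et al. (2024, 2025) prove consistency of nearest neighbor precision-recall curves and give rates for kernel estimators under smoothness assumptions. Aiyer et al. (2026) study which evaluation metrics can be assessed from finite samples. These results concern aggregate scores. We know of no earlier sharp threshold for the simultaneous correctness of the local tests.

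Conditioning on the center of a nearest neighbor ball is a standard route to dimension-free bounds (Chaudhuri and Dasgupta, 2014). Györfi et al. (2019) and Chenavier et al. (2022) study the largest mass of such a ball for a fixed number of neighbors. Rohde (2011) calibrates multiple nearest neighbor tests of the equality of two densities. Approximating a scan by a finite net is familiar from Arias-Castro et al. (2005) and Walther (2010).

On the geometric side, the exponent $\lceil d/2\rceil$ for balls with arbitrary centers comes from Clarkson and Shor (1989) and the shallow packing lemma (Ezra, 2014; Dutta et al., 2016). These give the term $(m/\ell)^D$. To obtain $m/\ell^{1/D}$, we combine shallow packing with a dyadic decomposition and a variant of the cone argument of Stone (1977); see also Miller et al. (1997). Our lower bound adapts the classical use of skew segments to build large Voronoi diagrams (cf. Klee, 1980).

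### 1.2 Overview and Summary of Contributions

Section 2 defines the error exponent $I$ of one local test and the effective number $N$ of tests. Section 3 states the results.

- An elementary argument replaces (1) by $k\ge1+9\ln(m/\delta)$ and $n\ge2m/(C\omega)$, in every dimension (Theorem 3).
- Our main result is that, in fixed dimension and at a fixed ratio $\omega$, the threshold for local consistency is $I=(1+o(1))\ln(N/\delta)$ (Theorems 4–6). This holds for every $k\ge1$ and every $k'=o(m)$.
- No procedure separates high from low mass ratios with asymptotically fewer real points than PRC (Theorems 5(b) and 7).

All proofs are in the appendix.

## 2 PRECISION RECALL COVER

### 2.1 Setup and Definitions

Let $P$ (real) and $Q$ (generated) be distributions with densities on $\mathbb{R}^d$. Let $\hat P=(x_1,\dots,x_n)$ and $\hat Q=(y_1,\dots,y_m)$ be independent i.i.d. samples from them. We write $\hat P(S)$ and $\hat Q(S)$ for the *numbers* of sample points in a set $S$. Balls are closed, Euclidean and of positive radius.

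Fix integers $k\ge1$ and $2\le k'\le m$. Let $B_j$ be the smallest ball centered at $y_j$ with $\hat Q(B_j)\ge k'$. The center is one of these $k'$ points, so we put
$$\ell=k'-1,\qquad\beta=\ell/m,\qquad L=m/\ell.$$

**Definition 1** (Cheema and Urner, 2023). *The point $y_j$ is* covered *if $\hat P(B_j)\ge k$. The precision cover $\mathrm{PC}_{k,k'}(\hat P,\hat Q)$ is the fraction of points of $\hat Q$ that are covered.*

The test compares the local mass ratio $\rho_j=P(B_j)/Q(B_j)$ with the critical ratio $\omega_0=k/(n\beta)$. For $\omega>0$, define the events

- $\mathrm{Miss}(\omega)$: some $y_j$ with $\rho_j\ge\omega$ is not covered;
- $\mathrm{False}(\omega)$: some $y_j$ with $\rho_j\le\omega$ is covered.

Let $\mathrm{Err}(\omega)$ denote $\mathrm{Miss}(\omega)$ if $\omega\ge\omega_0$, and $\mathrm{False}(\omega)$ otherwise.

**Definition 2.** *With $u=\omega/\omega_0$ and $D=\lceil d/2\rceil$, the* error exponent *and the* effective number of tests *are*
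$$I(\omega)=(k+\ell)\ln\frac{\ell+ku}{\ell+k}-k\ln u,\qquad N=\min\Big\{\frac m{\ell^{1/D}},\ L^D\Big\}.$$

### 2.2 Properties of the Exponent and the Effective Number

The following facts are verified by substitution and differentiation.

**Observation 1.** *Let $s=\ln\frac{\ell+ku}{\ell+k}$, $t=\ln u-s$ and $\varphi(w)=e^w-1-w$. Then:*

1. *Both $s$ and $t$ lie between $0$ and $\ln u$.*
2. *$m(e^s-1)=n\omega(1-e^{-t})$ and $\ell e^{-s}+ke^t=\ell+k$.*
3. *$I=\ell s-kt=\ell\varphi(-s)+k\varphi(t)$.*
4. *$I=0$ at $u=1$, and $\frac{dI}{du}=\frac{k\ell(u-1)}{u(\ell+ku)}$. In particular, $0\le\frac{dI}{du}\le k$ and $I\le ku$ for $u\ge1$.*

We always have $L\le N\le m$, and $N=L$ for $d\le2$. For $d\ge3$ and $\ell=m^a$ there is a phase transition:
$$\frac{\ln N}{\ln m}=\begin{cases}1-a/D,&a\le D/(D+1),\\ D(1-a),&a\ge D/(D+1).\end{cases}$$
For example, let $d=3$ and $\ell=\sqrt m$. The number of tests and the shallow packing bound $L^D$ both equal $m$, whereas $N=m^{3/4}$.

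## 3 ANALYSIS

We state the results for precision. Exchanging the two distributions gives their counterparts for recall.

### 3.1 Identical Distributions

We begin with a special case, using the parameters $n=m$ and $k'=3k$ from the experiments of Cheema and Urner.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Let $n=m\to\infty$ and $k'=3k$, with $d$ varying arbitrarily, and put $k_*=\ln m/\ln(27/16)\approx1.91\ln m$. If $k\ge(1+\varepsilon)k_*$, then $\Pr[\mathrm{PC}_{k,k'}=1]\to1$ uniformly over $P=Q$. If $k\le(1-\varepsilon)k_*$, then $\inf_{P=Q}\Pr[\mathrm{PC}_{k,k'}=1]\to0$.*

### 3.2 Local Consistency

Our first general bound does not involve the dimension.

**Theorem 3.** *For all $P,Q$ and $\omega>0$,*
$$\Pr[\mathrm{Err}(\omega)]\le me^{-I(\omega)}.$$
*Moreover, let $k'=Ck$ with $C>1$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Then $\Pr[\mathrm{Miss}(\omega)]\le\delta$ whenever*
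$$k\ge1+\frac9{\varepsilon^2}\ln\frac m\delta\qquad\text{and}\qquad n\ge\frac{(1+\varepsilon)m}{C\omega}.$$

In fixed dimension the tests overlap, and $m$ can be replaced by $N$.

**Theorem 4.** *For every $d$, $A\ge2$ and $\varepsilon\in(0,1)$ there is a constant $c$ such that, for all $P,Q$ and all parameters with $1/A\le\omega\le A$ and $\omega_0\le A$,*
$$\Pr[\mathrm{Err}(\omega)]\le c\,Ne^{-(1-\varepsilon)I(\omega)}.$$

### 3.3 Lower Bounds

A *labeling procedure* is any possibly randomized map from the two samples to a label, "covered" or "not covered", for each $y_j$. It may depend on all numerical parameters. For $\omega'<\omega$, it *errs at $(\omega',\omega)$* if it labels some point with $\rho_j\ge\omega$ as not covered, or some point with $\rho_j\le\omega'$ as covered.

**Theorem 5.** *Fix $d$, $A\ge2$ and $\varepsilon\in(0,1)$. The following holds whenever $L$ is sufficiently large in terms of $d,A,\varepsilon$, and $N^{-A}\le\delta\le1-1/A$.*

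*(a) If $\omega_0\le\omega\le A$ and $I(\omega)\le(1-\varepsilon)\ln(N/\delta)$, then $\Pr[\mathrm{Miss}(\omega)]>\delta$ for some $P,Q$. If $\omega=1$, one can take $P=Q$.*

*(b) Suppose that $1/A\le\omega'\le\omega_0\le\omega\le A$, that $\omega'<\omega$, and that*
$$\max\{I(\omega'),I(\omega)\}\le(1-\varepsilon)\ln(N/\delta).$$
*Then every labeling procedure errs at $(\omega',\omega)$ with probability greater than $\delta$ for some $P,Q$.*

*The distributions can be chosen with smooth, compactly supported densities on $\mathbb{R}^{d'}$, for any $d'\ge d$.*

### 3.4 Exact Sample Complexity

Let $n^*$ be the least $n$ such that $\Pr[\mathrm{Miss}(\omega)]\le\delta$ for all $P,Q$ on $\mathbb{R}^d$. We write $a\ll b$ for $a/b\to0$.

**Theorem 6.** *Fix $A\ge2$. Let $L\to\infty$, with $k\ge1$ arbitrary, $\omega\le A$ and $\delta\le1-1/A$, in either of the following settings.*

*(i) The dimension is fixed, $\omega\ge1/A$ and $\delta\ge N^{-A}$. Put $H=\ln(N/\delta)$.*

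*(ii) Either $\ell=m^{o(1)}$ with $d$ arbitrary, or $\ell\le m^{1-1/A}$ with $d\to\infty$. Also $\delta\ge m^{-A}$. Put $H=\ln(m/\delta)$.*

*Then at $n=n^*$ we eventually have $\omega>\omega_0$, and*
$$I(\omega)=(1+o(1))H.$$
*In particular:*

| Regime | $n^*$ |
|---|---|
| $k,\ell$ fixed | $\dfrac m\omega\,e^{(1+o(1))H/\ell}$ |
| $k\ll H\ll\ell$ | $(1+o(1))\dfrac{mH}{\omega\ell}$ |
| $H\ll\min\{k,\ell\}$ | $\dfrac{mk}{\omega\ell}\Big(1+(1+o(1))\sqrt{2\big(\tfrac1k+\tfrac1\ell\big)H}\Big)$ |

The second row includes Coverage. For $k=1$, $\ell\sim\sqrt m$ and fixed $d,\omega,\delta$, it gives
$$n^*\sim\Big(1-\frac1{2\lceil d/2\rceil}\Big)\frac{\sqrt m\,\ln m}{\omega}.$$

Finally, we allow arbitrary procedures and require correctness on both sides.

**Theorem 7.** *Fix $d$, $\delta\in(0,1)$ and $0<\omega'<\omega$. Let $L\to\infty$ with $\ln N\ll\ell$, and put*
$$\bar\omega=\frac{\omega-\omega'}{\ln(\omega/\omega')},\qquad J=\omega-\bar\omega-\bar\omega\ln\frac\omega{\bar\omega}.$$
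*The least $n$ for which some labeling procedure errs at $(\omega',\omega)$ with probability at most $\delta$ for all $P,Q$ is*
$$(1+o(1))\,\frac{m\ln N}{\ell J}.$$
*PRC with $k=\lceil n\beta\bar\omega\rceil$ attains this asymptotic value.*

The constant $J$ is the Chernoff information (Chernoff, 1952) between Poisson laws with means $\omega'$ and $\omega$.

## 4 CONCLUDING REMARKS

The threshold for local consistency is determined by the exponent $I$ of one test and the effective number $N$ of tests. The dimension enters only through $N$, which never exceeds $m$. High dimension therefore costs little when the target is the mass ratio of a ball. It can still make that ratio a poor approximation to the pointwise density ratio, which we do not study.

Our sharpness statements are asymptotic, and the hard distributions depend on the sample sizes. The constant in Theorem 4 is not explicit, so Theorem 3 is the bound to use numerically. We leave open the exact threshold in fixed dimension when $\omega\to0$ and $\ell$ grows polynomially, as well as lower bounds for superpolynomially small $\delta$.

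## A Proofs of Results

### A.1 Preliminaries

The letter $c$ denotes a positive constant that may change between occurrences. Balls have VC dimension $d+1$, and differences of two balls have VC dimension bounded in terms of $d$. We use the elementary bounds
$$\varphi(w)\ge\tfrac13\min\{w^2,|w|\}\ \ (w\in\mathbb{R}),\qquad \varphi(w)\ge w^2/c_b\ \text{ and }\ \varphi(-w)\le c_bw^2\ \ (w\ge-b).\tag{2}$$

**Lemma 8** (Li et al., 2001; Har-Peled and Sharir, 2011, Theorem 2.11). *There is an absolute constant $c_0$ with the following property. Let $\mathcal S$ have VC dimension at most $V$, and let $\hat\mu$ count $n$ i.i.d. points from $\mu$. Let $\nu,\alpha\in(0,1)$, $z\ge1$ and $\Lambda=V\ln(e/\nu)+z$. If $n\ge c_0\Lambda/(\alpha^2\nu)$, then with probability at least $1-e^{-z}$,*
$$|\hat\mu(S)-n\mu(S)|\le\alpha n\max\{\mu(S),\nu\}\quad\text{for all }S\in\mathcal S.$$

The next lemma is also standard. Its second part uses unequal double sampling, as in Komlós et al. (1992).

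**Lemma 9.** *In the notation of Lemma 8, let $n$ be arbitrary and suppose that $\mu(S)\le\nu$ for all $S\in\mathcal S$.*

*(a) With probability at least $1-e^{-z}$, $\ \sup_S|\hat\mu(S)-n\mu(S)|\le c(\sqrt{n\nu\Lambda}+\Lambda)$.*

*(b) If $4n\nu\le1$, then $\Pr[\sup_S\hat\mu(S)\ge r]\le2\nu^{-V}(4n\nu)^r$ for every integer $r\ge1$.*

*Proof.* (a) Let $\nu'=\max\{\nu,4c_0\Lambda/n\}$. If $\nu'\ge1$, then $n\le4c_0\Lambda$ and the claim is trivial. Otherwise apply Lemma 8 with $\nu'$ and $\alpha=\sqrt{c_0\Lambda/(n\nu')}$.

(b) Draw $M=\lfloor1/(2\nu)\rfloor\ge1/(4\nu)$ further points. A set witnessing the event avoids all of them with probability at least $1/2$. The class has at most $(n+M+1)^V\le\nu^{-V}$ traces on the combined sample. Under a random permutation, a given trace of size at least $r$ lies within the first $n$ positions with probability at most $(n/(n+M))^r\le(4n\nu)^r$. ∎

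**Lemma 10** (Shallow packing; Ezra, 2014, Corollary 4.2; Dutta et al., 2016). *Let $1\le\Delta\le h\le M$ be integers, and take at most $M$ points in $\mathbb{R}^d$. Consider a family of subsets cut out by balls, each of size at most $h$, whose pairwise symmetric differences have size greater than $\Delta$. It has at most $c_dM^Dh^{d+1-D}/\Delta^{d+1}$ members.*

The cited statement assumes that $\Delta/M$ is below a constant depending on $d$. Adding distant points removes this assumption at the cost of a constant factor.

A *dyadic system* consists of nested grid partitions of $\mathbb{R}^d$ into half-open cubes of side $2^i$, one for each $i\in\mathbb{Z}$.

**Lemma 11** (One-third trick; see Hytönen and Pérez, 2013). *There are $2^d$ dyadic systems such that every ball of radius $r$ lies in a cube of one of them with diameter at most $12\sqrt d\,r$.*

### A.2 Proofs

#### A.2.1 Proof of Theorem 3

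**Lemma 12.** *Conditionally on $y_j$, the following event has probability at most $e^{-I(\omega)}$:*
$$\{\rho_j\ge\omega,\ \hat P(B_j)\le k\}\ \text{ if }u\ge1,\qquad\{\rho_j\le\omega,\ \hat P(B_j)\ge k\}\ \text{ if }u<1.$$

*Proof.* Spheres have $Q$-mass zero. Given $y_j$, the variable $U=Q(B_j)$ is therefore the $\ell$-th smallest of $m-1$ independent uniform variables, so $U\sim\mathrm{Beta}(\ell,m-\ell)$. If $\Gamma\sim\mathrm{Gamma}(m)$ is independent of $U$, then $U\Gamma\sim\mathrm{Gamma}(\ell)$ and $\mathbb{E}[U\Gamma\mid U]=mU$. Jensen's inequality gives
$$\mathbb{E}e^{-wmU}\le(1+w)^{-\ell}\qquad(w>-1).\tag{3}$$
By Observation 1, in both cases the count condition and the ratio condition imply, respectively,
$$t\hat P(B_j)\le tk,\qquad nP(B_j)(e^{-t}-1)\le-(e^s-1)mQ(B_j).\tag{4}$$
The ratio condition depends only on $\hat Q$. Given $\hat Q$, the count is binomial, so
$$\mathbb{E}\big[e^{-t\hat P(B_j)}\mid\hat Q\big]\le\exp\big(nP(B_j)(e^{-t}-1)\big).$$
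By Markov's inequality, (4) and (3), the probability in question is at most
$$e^{tk}\,\mathbb{E}e^{-(e^s-1)mU}\le e^{tk-s\ell}=e^{-I}.\qquad∎$$

*Proof of Theorem 3.* The first claim is a union bound over $j$.

For the second, an uncovered point has $\hat P(B_j)\le k_1:=k-1$, and $1\le k_1\le\ell$. Apply Lemma 12 with $k_1$ in place of $k$. Since $\ell/k_1\ge C$, the corresponding value of $u$ is at least $1+\varepsilon$. The function $K\mapsto K\ln(1+b/K)$ is increasing for $b>0$, so the exponent is at least its value with $\ell$ replaced by $k_1$ and $u$ held fixed. That value is
$$k_1\ln\Big(1+\frac{(u-1)^2}{4u}\Big)\ge k_1\ln\Big(1+\frac{\varepsilon^2}8\Big)\ge\frac{k_1\varepsilon^2}9\ge\ln\frac m\delta.\qquad∎$$

#### A.2.2 Proof of Theorem 4

We first show that few centers have a ball of small mass that reaches a given smaller cube.

**Lemma 13.** *Let $K$ be a cube of diameter $h$, and let $\beta'>0$. Let $F$ be the set of centers of balls that meet $K$, have radius at least $h/(12\sqrt d)$, and have $Q$-mass at most $\beta'$. Then $F$ lies in a Borel set of $Q$-mass at most $c_d\beta'$.*

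*Proof.* Fix $z\in K$. Cover the ball of radius $2h$ about $z$ by $c_d$ sets of diameter at most $h/(12\sqrt d)$. If one of them contains a point $y\in F$, it lies in the ball associated with $y$, and so has mass at most $\beta'$.

Partition the rest of the space into $c_d$ cones with apex $z$, so that unit directions within a cone differ by at most $1/2$ in norm. Suppose that $y\in F$ and $y'$ lie in the same cone, with $2h<|y'-z|\le|y-z|$. Then
$$|y-y'|\le|y-z|-|y'-z|+\tfrac12|y'-z|\le|y-z|-h.$$
The ball associated with $y$ meets $K$, so its radius is at least $|y-z|-h$. It thus contains every such $y'$, and this truncated cone has mass at most $\beta'$. As $y$ ranges over the points of $F$ in the cone, the truncated cones are nested. Their union contains these points and has mass at most $\beta'$. ∎

The next lemma is the main geometric step. After discarding centers that account for $O(N)$ sample points in expectation, the remaining balls have a net of size $O(N)$.

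**Lemma 14.** *Let $\mu=(P+Q)/2$ and $b\ge1$. There are a constant $c=c(d,b)$ and a Borel set $E$ with $mQ(E)\le cN$ such that the following holds. For every $\eta\in(0,1)$ there is a family $\mathcal N$ of at most $cN\eta^{-d-1}$ balls such that every ball $B$ centered outside $E$ with $\mu(B)\le b\beta$ satisfies $\mu(B\triangle B')\le\eta\beta$ for some $B'\in\mathcal N$.*

*Proof.* Call a ball *light* if $\mu(B)\le b\beta$. Let $W$ be a Borel set with $\mu(W)\le w$, where $w\ge\beta$. We claim that the light balls contained in $W$ have an $\eta\beta$-net of size at most
$$c\,(w/\beta)^D\eta^{-d-1}.\tag{5}$$
Take any finite family of them with pairwise distances $\mu(B\triangle B')>\eta\beta$, and sample $M_0$ points from $\mu$. By the law of large numbers, for large $M_0$ Lemma 10 applies to the points in $W$ with
$$M=\lceil2bwM_0\rceil,\qquad h=\lceil2b\beta M_0\rceil,\qquad\Delta=\lfloor\eta\beta M_0/2\rfloor.$$
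This bounds the size of the family by (5). A maximal such family is a net, which proves the claim.

If $\ell^{1/D}\ge L$, then $N=L^D$, and we use (5) with $W=\mathbb{R}^d$ and $E=\emptyset$. Otherwise put $\tau=\beta\ell^{1/D}<1$, so that $N=\ell/\tau$.

*A partition for each dyadic system.* Since $\mu$ has a density, all cubes at a sufficiently fine level have mass less than $\tau$. Leave these and all smaller cubes unmarked, and proceed through successively coarser levels. For a cube $S$, let $S^\circ$ be $S$ with all marked cubes strictly inside it removed. Mark $S$ if $\mu(S^\circ)\ge\tau$.

The set $S^\circ$ is the union of the corresponding sets of the unmarked children of $S$, so $\mu(S^\circ)\le2^d\tau$. The sets $K^\circ$ for marked $K$ are disjoint, so at most $1/\tau$ cubes are marked. Let $W_0$ be the complement of their union. Every bounded set lies in $2^d$ cubes larger than all marked ones, and hence $\mu(W_0)\le2^d\tau$.

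Call $W_0$ and the sets $K^\circ$ for marked $K$ the *cells*. Over all systems of Lemma 11 there are at most $c/\tau$ cells.

*The exceptional centers.* Let $E$ be the union of the Borel sets given by Lemma 13, with $\beta'=2b\beta$, over all marked cubes of all systems. Then
$$mQ(E)\le cm\beta/\tau=cN.$$

Let $B$ be a light ball centered outside $E$, and let $S\supseteq B$ be the cube given by Lemma 11. We have $Q(B)\le\beta'$. So $B$ cannot meet a marked cube of the same system strictly inside $S$, as its center would then lie in $E$. Thus $B\subseteq S^\circ$. Moreover $S^\circ\subseteq K^\circ$, where $K$ is the smallest marked cube of that system containing $S$, and $S^\circ\subseteq W_0$ if there is no such cube.

Hence $B$ lies in a single cell. Applying (5) to each cell gives a net of size at most
$$\frac c\tau\Big(\frac\tau\beta\Big)^D\eta^{-d-1}=c\,\frac\ell\tau\,\eta^{-d-1}=cN\eta^{-d-1}.\qquad∎$$

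*Proof of Theorem 4.* Constants now depend on $d,A,\varepsilon$. We may assume that $I\ge\ln N\ge\ln L$ and that $I$ exceeds a large constant, since the claim is otherwise trivial. We may also assume $\ell>e^{\varepsilon I}$, since otherwise $m=L\ell\le Ne^{\varepsilon I}$ and Theorem 3 suffices.

As $u\ge A^{-2}$, we have $t\ge-2\ln A$. Observation 1(3) and (2) give
$$|s|\le1,\qquad\ell s^2\le3I,\qquad kt^2\le cI,\qquad n\beta t^2\le cI^2.\tag{6}$$
For the last bound, $\varphi(t)\le I$ and $t\le e^t/2$ give $e^t\le2+2I$, so $n\beta=ke^{s+t}/\omega\le ckI$.

Call $B_j$ *bad* if it witnesses $\mathrm{Err}(\omega)$.

*Step 1: bad balls are light.* By (3) with $w=-1/2$,
$$\Pr[\exists j:Q(B_j)>2\beta]\le m(2/e)^\ell\le e^I\ell(2/e)^\ell\le e^{-I}.$$
If $u<1$, then outside this event every bad ball has $P(B_j)\le2A\beta$.

If $u\ge1$, Observation 1(4) gives $n\beta=ku/\omega\ge\max\{k,I\}/A$. Apply Lemma 8 to balls with $\alpha=1/2$, $z=I$ and $\nu=b\beta$. Its hypothesis holds for a large constant $b\ge2A$, because $\ln(1/\beta)\le I$. With probability at least $1-e^{-I}$, every ball of $P$-mass greater than $b\beta$ then contains at least $nb\beta/2\ge k$ real points, and so is not bad. (If $b\beta\ge1$, there is no such ball.)

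In both cases, with probability at least $1-2e^{-I}$, all bad balls have $\mu(B_j)\le b\beta$.

*Step 2: exceptional centers.* Put $\gamma=\varepsilon/(2d+2)$, $\eta=e^{-\gamma I}$ and $\nu=\eta\beta$. Take $E$ and $\mathcal N$ from Lemma 14 with accuracy $\eta/2$, so that $|\mathcal N|\le cNe^{\varepsilon I/2}$. By Lemma 12, the probability that some bad ball has its center in $E$ is at most $mQ(E)e^{-I}\le cNe^{-I}$.

*Step 3: an additive statistic.* For a set $S$, define
$$Z(S)=s\hat Q(S)-t\hat P(S)-mQ(S)(e^s-1)-nP(S)(e^{-t}-1).$$
For fixed $S$, the binomial moment generating function gives $\mathbb{E}e^{Z(S)}\le1$. A bad ball satisfies (4) and $\hat Q(B_j)=\ell+1$, so
$$Z(B_j)\ge s(\ell+1)-tk\ge I-1.\tag{7}$$

*Step 4: small sets.* Let $\mathcal S$ consist of the differences of two balls whose $P$-mass and $Q$-mass are both at most $\nu$, and let $V$ bound its VC dimension. We claim that, with probability at least $1-3e^{-I}$,
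$$\sup_{S\in\mathcal S}|Z(S)|\le c\sqrt I.\tag{8}$$
Write
$$Z(S)=s\big(\hat Q(S)-mQ(S)\big)-t\big(\hat P(S)-nP(S)\big)-m\varphi(s)Q(S)-n\varphi(-t)P(S).$$
By (2) and (6), the last two terms total at most $c\eta I^2\le1$ in absolute value. Since $1/\nu\le e^{2I}$, Lemma 9(a) with $z=I$ has $\Lambda\le cI$. It bounds the first term by
$$c|s|\big(\sqrt{\eta\ell I}+I\big)\le c\big(\sqrt\eta\,I+I^{3/2}/\sqrt\ell\big)\le1.$$
For the second term there are two cases.

- If $|t|\le I^{-1/2}$, Lemma 9(a) and (6) bound it by $c(\sqrt{\eta I^3}+\sqrt I)\le c\sqrt I$.
- If $|t|>I^{-1/2}$, then (6) gives $n\beta\le cI^3$, so $4n\nu\le e^{-\gamma I/2}$. Apply Lemma 9(b) with the constant $r=\lceil(4V+2)/\gamma\rceil$. With probability at least $1-2e^{-I}$, all $S\in\mathcal S$ have $\hat P(S)<r$. As $nP(S)\le1$, the term is at most $r|t|\le c\sqrt I$.

This proves (8).

*Step 5: conclusion.* Outside the events excluded above, a bad ball $B_j$ has a neighbor $B'\in\mathcal N$ with $B_j\setminus B'\in\mathcal S$ and $B'\setminus B_j\in\mathcal S$. Additivity of $Z$, (7) and (8) give
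$$Z(B')\ge I-c\sqrt I\ge(1-\varepsilon/2)I.$$
The family $\mathcal N$ does not depend on the samples. By Markov's inequality, it contains such a ball with probability at most $|\mathcal N|e^{-(1-\varepsilon/2)I}\le cNe^{-(1-\varepsilon)I}$. The excluded events have total probability at most $cNe^{-I}$. ∎

#### A.2.3 Proof of Theorem 5

The hard distribution must put mass on the centers of the balls, and this mass affects the balls themselves. We control the effect by placing every center inside every ball of its group.

**Lemma 15.** *For all $D\ge2$ and $T\ge1$, and for $D=T=1$, there are distinct points in $\mathbb{R}^{2D-1}$, namely* sites *$z_{i,r}$ for $i\in[D]$, $r\in[T]$ and* centers *$o_\sigma$ for $\sigma\in[T]^D$, with the following property. For each $\sigma$, some ball about $o_\sigma$ contains all centers and the sites $z_{1,\sigma_1},\dots,z_{D,\sigma_D}$, and no other site.*

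*Proof.* For $D=T=1$, take any two points. Otherwise identify $\mathbb{R}^{2D-1}$ isometrically with $\{w\in\mathbb{R}^D:\sum_iw_i=1\}\times\mathbb{R}^D$. For small $\theta>0$, put
$$z_{i,r}=(e_i,\theta re_i),\qquad o_\sigma=(w(\sigma),\theta\sigma),\qquad w_i(\sigma)=\frac1D+\frac{\theta^2}2\Big(\frac{|\sigma|^2}D-\sigma_i^2\Big).$$
Expanding gives $|o_\sigma-z_{i,r}|^2=R_\sigma^2+\theta^2(r-\sigma_i)^2$, where
$$R_\sigma^2=|w(\sigma)|^2+1-\tfrac2D+\theta^2|\sigma|^2\big(1-\tfrac1D\big).$$
As $\theta\to0$, the centers converge to one point and $R_\sigma^2\to1-1/D>0$. So for small $\theta$ the balls of radius $R_\sigma$ have the required property. ∎

*Proof of Theorem 5.* It suffices to show that every sequence of admissible parameters with $L\to\infty$ has a subsequence along which the conclusion eventually holds. We may therefore assume that either $\ell\to\infty$ or $\ell$ is constant. Put $H=\ln(N/\delta)$. Then
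$$\ln N\le H\le(A+1)\ln N,\qquad N^{1/D}\le L\le N,\qquad\min\{m,n\}\ge L/A,$$
where the bound on $n$ follows from $\omega_0\le A$.

A *type* is an element $v$ of $\{\omega\}$ in part (a), and of $\{\omega',\omega\}$ in part (b). Let $s_v,t_v$ be the corresponding quantities from Observation 1. Both are at least $-2\ln A$. By Observation 1(3) and (2),
$$|t_v|\sqrt k\le c\sqrt H,\qquad|s_v|\sqrt\ell\le\sqrt{3H}+3H/\sqrt\ell.\tag{9}$$

*Step 1: blocks.* We build $P$ and $Q$ from *blocks* with disjoint supports. A block is a smooth, compactly supported probability density together with a *share* $a\in(0,1]$. If the block has type $v$, it receives weight $a\ell e^{-s_v}/m$ in $Q$ and weight $ake^{t_v}/n$ in $P$. The ratio of the second weight to the first is $\omega_0e^{s_v+t_v}=v$. Thus $P=vQ$ on the block.

The blocks will have total mass at most $c/H^4$ under each distribution. The remaining mass of both distributions is put on one distant smooth bump, the *reservoir*. In part (a) with $\omega=1$, this gives $P=Q$.

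We first work in a Poisson model. Independently, each block receives $Y\sim\mathrm{Poi}(a\ell e^{-s_v})$ generated points and $X\sim\mathrm{Poi}(ake^{t_v})$ real points, drawn from its density. The samples are filled up to sizes $m$ and $n$ from the reservoir and then shuffled. If the blocks already hold too many points, we declare an error.

*Step 2: counts that hide the type.* Let $\pi_a=\mathrm{Poi}(a\ell)\otimes\mathrm{Poi}(ak)$. By Observation 1(2), the law of $(Y,X)$ has density $e^{-s_vY+t_vX}$ with respect to $\pi_a$.

Suppose until Step 4 that $\ell\to\infty$. For a constant share $a$, consider the window
$$\mathcal W_a=\big\{a\ell<Y\le a\ell+1+\sqrt{a\ell},\quad ak-1-\sqrt{ak}\le X<ak\big\}.$$
We have $\pi_a(\mathcal W_a)\ge1/c$. For large means this follows from the central limit theorem, and for bounded $ak$ the value $X=\lceil ak\rceil-1$ has probability bounded below. On the window, (9) gives
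$$-s_vY+t_vX\ge-aI(v)-o(H)\ge-a(1-\varepsilon)H-o(H).$$
Eventually, therefore, the law of $(Y,X)$ under each type is at least $q_a\,\pi_a(\cdot\mid\mathcal W_a)$ pointwise, where
$$q_a=e^{-a(1-\varepsilon/2)H}.$$
We can thus generate the counts as follows. Declare the block *special* with probability $q_a$, regardless of its type. If it is special, draw its counts from $\pi_a(\cdot\mid\mathcal W_a)$. Otherwise draw them from the residual law of its type.

*Step 3: groups of blocks.* Put $\xi=\varepsilon/(4D)$. Let $T_0=\min\{\ell^{1/D},L\}$ if $D\ge2$ and $T_0=1$ if $D=1$, so that $N=LT_0^{D-1}$. Set
$$T=\max\{1,\lfloor T_0N^{-2\xi}\rfloor\},\qquad G=\lfloor L/(TH^4)\rfloor.$$
Eventually,
$$T\ge\tfrac12T_0N^{-2\xi},\qquad T^D\le\xi\ell,\qquad L/T\ge N^{2\xi},\qquad G\ge\frac L{2TH^4}.\tag{10}$$

Embed the configuration of Lemma 15 in $\mathbb{R}^{d'}$, which is possible as $2D-1\le d\le d'$. Replace each point by a small smooth bump. Each site bump is a block of share $a=(1-\xi)/D$. The uniform mixture of the $T^D$ center bumps is a single block, the *hub*, of share $\xi$. These blocks form a *group*. We use $G$ widely separated translates of the group.

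If the bumps are small enough, then about every point of the bump at $o_\sigma$ there is a ball that contains the hub and the $D$ site blocks selected by $\sigma$, and meets neither another block nor the reservoir. The shares in a group sum to at most $T$. So the blocks have total $Q$-mass at most $GT\beta A^2\le A^2/H^4$, and total $P$-mass at most $A^3/H^4$.

Call a group *successful* if the following three conditions hold.

1. Its hub is special.
2. For every $i\in[D]$, some site block $z_{i,r}$ is special. Let $\sigma_i$ be the least such $r$.
3. Some generated point $y_j$ lies in the bump at $o_\sigma$.

In a successful group, the $D+1$ selected blocks are special and their shares sum to one. They therefore hold at least $\ell+1$ generated points and fewer than $k$ real points. Hence $B_j$ lies inside the ball described above, and
$$y_j\text{ is not covered, and }B_j\text{ meets the support of }P+Q\text{ only in the selected blocks.}\tag{11}$$

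A special hub holds more than $\xi\ell\ge T^D$ generated points. Given conditions 1 and 2, condition 3 thus has probability at least $1-1/e$. Groups succeed independently, with a common probability $p$ that does not depend on the types and satisfies
$$p\ge2^{-D-1}q_\xi\min\{1,Tq_a\}^D.$$
If $Tq_a\ge1$, then (10) and $e^{-H}=\delta/N$ give
$$Gp\ge\frac{N^{2\xi}e^{-\xi H}}{cH^4}\ge\frac{\delta N^\xi}{cH^4}.$$
If $Tq_a<1$, we use $q_\xi q_a^D=e^{-(1-\varepsilon/2)H}$ to get
$$Gp\ge\frac{LT^{D-1}e^{-(1-\varepsilon/2)H}}{cH^4}\ge\frac{\delta N^{\varepsilon/2-2\xi(D-1)}}{cH^4}=\frac{\delta N^{2\xi}}{cH^4}.$$
In both cases,
$$Gp/\delta\to\infty.\tag{12}$$

*Step 4: constant $\ell$.* In this case each group is a single isolated block of share one. In the window $\mathcal W_1$, replace the condition on $Y$ by $Y=\ell+1$. Its $\pi_1$-probability is still bounded below, and on it
$$-s_vY+t_vX\ge-I(v)-s_v-o(H).$$
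Since $s_v\le s_\omega$, we can declare each block special with probability $p=e^{-(1-\varepsilon/2)H-s_\omega}$. Call a group successful if its block is special, and select that block. Then (11) holds for each generated point in it.

Take $G=\lfloor Le^{s_\omega}/H^4\rfloor$. As $s_\omega-s_v\le\ln(\omega/v)\le2\ln A$, the mass bounds of Step 3 still hold. As $L\ge N/\ell$, we get $Gp\ge\delta N^{\varepsilon/2}/(2\ell H^4)$, and (12) holds too.

*Step 5: errors in the Poisson model.* In part (a), a successful group causes $\mathrm{Miss}(\omega)$ by (11), since $\rho_j=\omega$.

In part (b), draw the types independently and uniformly. Condition on which blocks are special, on both samples, and on the randomness of the procedure. This fixes the labels and the successful groups. The types of the special blocks were not used in generating any of these data, so they remain independent and uniform.

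Choose one point $y_j$ as in (11) from each successful group. If its selected blocks all have type $\omega$, then $\rho_j=\omega$. If they all have type $\omega'$, then $\rho_j=\omega'$. Whatever its label, the point is thus mislabeled with conditional probability at least $2^{-D-1}$, independently across groups.

In both parts the error probability, averaged over the types, is at least
$$1-(1-2^{-D-1}p)^G\ge1-\exp(-2^{-D-1}Gp).\tag{13}$$

*Step 6: return to fixed sample sizes.* Fix the types, and let $\kappa\le c/H^4$ be the total $Q$-mass of the blocks. The number of generated points in the blocks is $\mathrm{Bin}(m,\kappa)$ in the true model and $\mathrm{Poi}(m\kappa)$ in the Poisson model. Given this number and its analogue for $P$, the two models coincide. By Stirling's formula, uniformly for $|i-m\kappa|\le\sqrt m/H$,
$$\frac{\Pr[\mathrm{Bin}(m,\kappa)=i]}{\Pr[\mathrm{Poi}(m\kappa)=i]}=\frac{\Pr[\mathrm{Poi}(m-m\kappa)=m-i]}{\Pr[\mathrm{Poi}(m)=m]}=1+o(1).$$
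Since $m$ exceeds every fixed power of $H$, Bernstein's inequality shows that the Poisson count leaves this range with probability at most $2e^{-H^2/c}$. This is $o(\delta)$, because $\delta\ge e^{-H}$. Within the range the blocks do not hold too many points. The same statements hold for $P$ and $n$, and all are uniform in the types.

By (13), the average error probability in the true model is at least
$$(1-o(1))\big(1-\exp(-2^{-D-1}Gp)-o(\delta)\big).$$
By (12) and $\delta\le1-1/A$, this eventually exceeds $\delta$. Some assignment of types then gives the required $P$ and $Q$. ∎

#### A.2.4 Proofs of Theorems 2, 6 and 7

*Proof of Theorem 2.* If $P=Q$, all ratios equal one, so $\mathrm{Miss}(1)$ is the event $\mathrm{PC}_{k,k'}<1$. Here $\ell=3k-1$ and $u=\ell/k$, which gives
$$I(1)=(4k-1)\ln\frac{6k-2}{4k-1}-k\ln\Big(3-\frac1k\Big)=k\ln\frac{27}{16}+O(1).$$
Theorem 3 gives the first claim. For the second, use the bound of Theorem 5(a) for dimension one, which applies in every dimension. There $N=m/\ell=m^{1-o(1)}$, and we may take $\delta=1-1/A$ with $A$ arbitrarily large. ∎

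*Proof of Theorem 6.* The probability of $\mathrm{Miss}(\omega)$ is nonincreasing in $n$. In the range $u\ge1$, the exponent $I$ increases from $0$ to $\infty$. By Observation 1(4), one more real point changes it by at most $\omega\beta=o(1)$. So for fixed small $\varepsilon>0$ there are eventually integers $n_1<n_2$ in this range with
$$I\in[(1-2\varepsilon)H,(1-\varepsilon)H]\ \text{ at }n_1,\qquad I\in[(1+\varepsilon)H,(1+2\varepsilon)H]\ \text{ at }n_2.$$
It suffices to show $n_1<n^*\le n_2$.

In setting (i), Theorem 5(a) gives $n^*>n_1$. Theorem 4 with $\varepsilon/3$ bounds the error at $n_2$ by $c\delta e^{-\varepsilon H/3}\le\delta$.

In setting (ii), Theorem 3 gives $n^*\le n_2$. For the lower bound, choose a fixed dimension $d_0$. Take $d_0=1$ if $\ell=m^{o(1)}$, and otherwise take $\lceil d_0/2\rceil\ge\max\{A,2/\varepsilon\}$. Eventually $d\ge d_0$, and the effective number $N_0$ for $d_0$ satisfies $N_0\ge m^{1-\varepsilon/2}$. Hence $\ln(N_0/\delta)\ge(1-\varepsilon/2)H$ and $\delta\ge N_0^{-2A}$. Theorem 5(a) with parameters $d_0$, $2A$ and $\varepsilon/2$ gives $n^*>n_1$.

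The table follows from $n=mku/(\omega\ell)$, the monotonicity of $I$, and three expansions.

- For fixed $k,\ell$ and $u\to\infty$, we have $I=\ell\ln u+O(1)$.
- If $k\ll H\ll\ell$ and $ku$ is of order $H$, then $I=(1+o(1))ku$.
- As $u\to1$, Observation 1(4) gives $I=(1+o(1))\frac{k\ell}{2(k+\ell)}(u-1)^2$, uniformly in $k$ and $\ell$. ∎

*Proof of Theorem 7.* Let $n=\lceil b\ln N/(\beta J)\rceil$ for a constant $b>0$, and let $k=\lceil n\beta\bar\omega\rceil$. Then $k\to\infty$, $k\ll\ell$ and $\omega_0\to\bar\omega\in(\omega',\omega)$. For $v\in\{\omega',\omega\}$,
$$I(v)=(1+o(1))\,n\beta\Big(v-\bar\omega-\bar\omega\ln\frac v{\bar\omega}\Big)=(b+o(1))\ln N,$$
because the choice of $\bar\omega$ makes the bracket equal to $J$ for both values of $v$.

If $b>1$, Theorem 4 shows that the probabilities of $\mathrm{Miss}(\omega)$ and $\mathrm{False}(\omega')$ tend to zero. If $b<1$, Theorem 5(b) shows that every procedure errs with probability greater than $\delta$ for some $P,Q$. The same then holds for all smaller $n$, since a procedure may discard real points. ∎
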